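# Honest and efficient inference for the partial copula under piecewise monotone covariate effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial copula and the partial Kendall's tau describe the dependence of two responses after a real covariate has been removed from their continuous conditional margins. Inference for them usually rests on a model for the margins or on smoothness conditions. We replace these by a shape condition: every conditional quantile curve consists of at most $K$ monotone pieces. We construct a rank-based confidence band for the partial copula, and a confidence interval for the partial Kendall's tau, whose coverage is at least $1-\alpha-O(n^{-1/3})$ uniformly over all such laws. The quantile curves may jump, and the conditional copulas may be singular and may vary arbitrarily with the covariate.

No uniformly consistent estimator exists in this model. Nevertheless, if $K=O(n^{1/36})$, the band and the interval have the efficient width, of order $n^{-1/2}$, at every law with Hellinger–Lipschitz margins and suitably smooth conditional copulas. Neither a location-scale model nor the simplifying assumption is needed. The main tool is an upper confidence bound for the smoothing bias that is of smaller order than $n^{-1/2}$ at these laws.

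No such result holds for the average conditional Kendall's tau, or when only one margin is restricted. With two covariates and monotone effects, an honest band for the partial copula must have width at least of order $n^{-7/15}$, even at a smooth law.

**MSC 2020 subject classifications:** Primary 62G15, 62H20; secondary 62G20, 62H05.

**Keywords and phrases:** Bias bound, conditional copula, honest confidence band, partial copula, partial Kendall's tau, semiparametric efficiency, shape constraint.

## 1. Introduction

Consider two responses $Y_1,Y_2$ and a real covariate $X$ that affects both. The classical summary of the dependence that remains after allowing for $X$ is Pearson's partial correlation. Under trivariate normality it comes with confidence intervals whose level does not depend on the unknown effect of $X$.

Without normality, one can remove this effect through the conditional distribution functions $F_{jx}$ of $Y_j$ given $X=x$. Put $U_j=F_{jX}(Y_j)$. The *partial copula* (see Bergsma, 2011) and the *partial Kendall's tau* are

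$$\bar C(u)=\mathsf P(U_1\le u_1,U_2\le u_2),\qquad \bar\tau=4\int\bar C\,d\bar C-1. \tag{1.1}$$

Gijbels, Omelka and Veraverbeke (2015) obtained root-$n$ expansions for estimators of $\bar C$ and $\bar\tau$ when the margins follow location-scale models. For general margins their rate is at best $(\log n/n)^{2/5}$, and there is no limit law. They could prove asymptotic normality with general smooth margins for a competing summary, the average conditional Kendall's tau, and counted this as its theoretical advantage.

Portier and Segers (2018) reached the rate $n^{-1/2}$ with nonparametric margins of smoothness greater than three. They worked under the simplifying assumption that the conditional copula does not depend on $x$. Petersen and Hansen (2021) used partial copulas to test conditional independence, under rate conditions on the estimated margins. The partial Spearman's rho has been studied in flexible models for the margins by Chernozhukov et al. (2024) and Wang, Feng and Wang (2026).

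In all this work the bias caused by estimating the margins is negligible because of a modelling, smoothness or rate assumption. Some restriction is unavoidable: without one, even conditional independence cannot be tested (Shah and Peters, 2020). We ask whether a qualitative restriction is enough for the data themselves to show that the bias is negligible.

Our only restriction, apart from continuity of the $F_{jx}$, is that each conditional quantile curve has at most $K$ monotone pieces. We obtain three results.

1. There are a band for $\bar C$ and an interval for $\bar\tau$ that are asymptotically valid uniformly over this whole model (Theorem 1).
2. At laws that satisfy the smoothness conditions of Section 2.2, and for $K=O(n^{1/36})$, they have the same first-order width as the efficient procedures for which smoothness is taken on trust (Theorems 2 and 3). In particular, the root-$n$ theory for $\bar C$ and $\bar\tau$ holds without location-scale structure and without the simplifying assumption.
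3. This combination is impossible for the average Kendall's tau, and impossible if only one margin is restricted (Theorem 4). For the partial copula it is also impossible with two covariates (Theorem 5).

The closest earlier work is that of Hore, Soloff, Barber and Samworth (2025). They give a finite-sample test of conditional independence when one response is stochastically monotone in the covariate. A test needs to control its error only under the null hypothesis, whereas a confidence set for (1.1) must do so for every family of conditional copulas.

We also build on the literature on honest confidence sets (Li, 1989). Such sets generally cannot adapt to smoothness (Low, 1997), but shape constraints allow adaptation for regression curves (Dümbgen, 2003; Cai, Low and Xia, 2013). Estimating the squared error of a pilot estimator from an independent sample is the idea of Robins and van der Vaart (2006). Liu, Mukherjee and Robins (2020) use related statistics to detect bias in one-step estimators. Their tests can reveal that a bias is present, but cannot guarantee that it is absent. Our main step is to provide such a guarantee, at a precision finer than $n^{-1/2}$ (Proposition A.1 and Lemma A.2).

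Section 2 introduces the model, and Section 3 describes the procedures. The results are stated in Section 4 and discussed in Section 5. Appendices A–C contain the proofs, and Appendix D two auxiliary results.

## 2. Association measures and the model

### 2.1. Partial and average association measures

We observe $n$ independent copies $W_1,\dots,W_n$ of $W=(X,Y_1,Y_2)\sim P$. Throughout, the distribution function of $X$ and all the $F_{jx}$ are continuous. Our procedures use only ranks, so we may state the assumptions for $X$ uniform on $(0,1)$.

Let $C_x$ be the conditional copula, that is, the distribution function of $(U_1,U_2)$ given $X=x$. Then $\bar C=\mathsf E\,C_X$. The average conditional Kendall's tau is

$$\tau^A=4\,\mathsf E\int C_X\,dC_X-1,$$

and in general it differs from $\bar\tau$. We write $q_j(v,x)=\inf\{y:F_{jx}(y)\ge v\}$ for the conditional quantiles. The law of $Y_j$ given $X\in A$ is denoted by $F_{jA}$, and we use the same symbol for a law and its distribution function.

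A sequence of confidence sets is *honest* at level $1-\alpha$ over a model if the limit inferior of its smallest coverage probability over the model is at least $1-\alpha$.

### 2.2. Shape and regularity assumptions

Coverage will rest on the following condition alone.

**(S$_K$)** For $j=1,2$ and each $v\in(0,1)$, the interval $(0,1)$ can be partitioned into at most $K$ intervals, on each of which $x\mapsto q_j(v,x)$ is monotone.

Let $\mathcal P_K$ be the set of laws satisfying (S$_K$). The partitions and the directions of monotonicity are unknown and may depend on $j$ and $v$. Stochastically monotone margins give $K=1$. The effect $Y_2=X^2+\varepsilon$ in Example A.1 of Gijbels, Omelka and Veraverbeke (2015) gives $K=2$. Nothing is assumed about $x\mapsto C_x$.

The next two conditions are used only to evaluate the width of the confidence sets. Put $s(v)=\sqrt{v(1-v)}$ and $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. Superscripts denote partial derivatives, and $L$ is an unknown finite constant.

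**(F)** $H(F_{jx},F_{jx'})\le L|x-x'|$ for $j=1,2$ and all $x,x'$.

**(C)** Each $C_x$ is twice continuously differentiable on $(0,1)^2$, and for $j,k\in\{1,2\}$,

$$|C_x^{(j,k)}(u)|\le\frac{L}{s(u_j)s(u_k)},\qquad s(u_j)\,|C_x^{(j)}(u)-C_{x'}^{(j)}(u)|\le L|x-x'|.$$

Condition (F) holds for smooth families with bounded Fisher information in $x$. Condition (C) is essentially condition (Cn) of Gijbels, Omelka and Veraverbeke (2015). Its first part allows the corner singularities of the common copula families (Omelka, Gijbels and Veraverbeke, 2009).

## 3. Estimation and confidence sets

Let $\Lambda$ be the smallest odd integer not less than $\log^2n$, and put

$$t=\lfloor n^{1/9}\rfloor,\quad N=t^5,\quad m=\Big\lfloor\frac n{\log n}\Big\rfloor,\quad a=\Big\lfloor\frac m{8t^3}\Big\rfloor,\quad r=\Big\lfloor\frac m{8\Lambda N}\Big\rfloor,\quad \delta=\sqrt{\frac\Lambda a},\quad w=t^{-2}.$$

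Up to logarithmic factors, $a$, $r$, $\delta$ and $w$ have the orders $n^{2/3}$, $n^{4/9}$, $n^{-1/3}$ and $n^{-2/9}$.

Set aside four auxiliary samples of size $m$. The other $n_1=n-4m$ observations form the main sample. If there are too few observations for one of the steps below, report the trivial confidence sets.

### 3.1. Adjusting for the covariate

The first auxiliary sample provides the partitions. Its covariate values of ranks $\lfloor km/N\rfloor$, $1\le k<N$, cut $(0,1)$ into *columns* $A_1,\dots,A_N$. Successive groups of $t^2$ columns form the *bins* $B_1,\dots,B_{t^3}$.

Its values of $Y_j$ cut the real line into $m+1$ *cells*. Put $J=\lceil\log_2(m+1)\rceil+1$. For $l=0,\dots,J-1$, merge the cells into successive groups of $2^l$, the last group possibly being smaller. Let $\mathcal D_j$ be the family of all intervals obtained in this way.

We use the arcsine scale $\vartheta(v)=2\arcsin\sqrt v$. Define $v\oplus\epsilon$ and $v\ominus\epsilon$ as $\vartheta^{-1}(\vartheta(v)\pm\epsilon)$, with the argument truncated to $[0,\pi]$.

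From the second auxiliary sample retain the first $2a$ observations in each bin. Let $\hat q_{jb}$ be the empirical quantile function of $Y_j$ among the first $a$ of those in $B_b$, with $\hat q_{jb}(0)=-\infty$ and $\hat q_{jb}(1)=\infty$.

Fix $u$ in the grid $\mathcal G=\{1/n,\dots,(n-1)/n\}^2$. On the bin $B_b$ define

$$\hat q_j=\hat q_{jb}(u_j),\qquad q_j^-=\min_{|b'-b|\le1}\hat q_{jb'}(u_j\ominus\delta),\qquad q_j^+=\max_{|b'-b|\le1}\hat q_{jb'}(u_j\oplus\delta).$$

We call $T_j=(q_j^-,q_j^+]$ the *strip*. Among the other $a$ retained observations in $B_b$, consider those with

$$\hat q_{1b}(u_1\ominus w)<Y_1\le\hat q_{1b}(u_1\oplus w). \tag{3.1}$$

Let $\hat c_1$ be the proportion of them that have $Y_2\le\hat q_2$, or zero if there are none. Define $\hat c_2$ symmetrically. All these quantities depend on $u$ and on the bin, which we suppress in the notation.

Using the bin that contains $X$, put

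$$g_u(W)=\mathbb I\{Y_1\le\hat q_1,Y_2\le\hat q_2\}-\sum_{j=1}^2\hat c_j\big(\mathbb I\{Y_j\le\hat q_j\}-u_j\big).$$

For other $u\in(0,1)^2$, let $g_u$ be the function attached to a nearest grid point. Our estimator $\hat C_n(u)$ is the average of $g_u$ over the main sample. It is a one-step estimator, and its bias given the auxiliary samples is

$$\beta(u)=Pg_u-\bar C(u),\qquad\text{where } Pg=\int g\,dP.$$

### 3.2. An upper confidence bound for the bias

The bias depends on the unknown quantile curves. Maximizing an empirical version of it over all monotone curves is not promising, because monotone regions of the plane do not form a Donsker class (Dudley, 1999, Section 12.4). We instead bound it by four quantities that do not involve these curves.

Fix $u\in\mathcal G$, and put $\xi_1=\mathbb I\{Y_2\le\hat q_2\}-\hat c_1$ and $\xi_2=\mathbb I\{Y_1\le\hat q_1\}-\hat c_2$. For each column define the signed measures

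$$\rho_{jk}(I)=\mathsf E\big[\xi_j\mathbb I\{Y_j\in I\cap T_j\}\mid X\in A_k\big],\qquad \nu_{jk}(I)=(F_{jA_{k-1}}-F_{jA_k})(I\cap T_j),$$

with $\nu_{jk}=0$ if $A_k$ is the first column of its bin. Let $\mu_{jk}$ be the vector whose coordinates are $\rho_{jk}(D)$ and $\nu_{jk}(D)$ for $D\in\mathcal D_j$, together with $F_{jA_k}(E\cap T_j)$ for all cells $E$. Writing $|\cdot|$ for the Euclidean norm, set

$$M_1=\max_{j,k}|F_{jA_k}(\hat q_j)-u_j|,\qquad M_2=\max_{j,k}F_{jA_k}(T_j),$$

$$M_3=\frac1N\sum_k\mathsf P(Y_1\in T_1,Y_2\in T_2\mid X\in A_k),\qquad M_4=\frac1N\sum_{j,k}|\mu_{jk}|^2.$$

From the third auxiliary sample retain the first $2\Lambda r$ observations in each column. To obtain $\hat M_1,\hat M_2,\hat M_3$, replace the conditional probabilities by relative frequencies, and add $r^{-1/2}$, $r^{-1}$ and $(Nr)^{-1}$, respectively.

For $M_4$, divide the retained observations into $2\Lambda$ groups, each with $r$ observations from every column. Let $\hat\mu_{jk}^{(l)}$ be the empirical version of $\mu_{jk}$ in group $l$, and put

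$$\hat M_4=\max\Big\{0,\ \operatorname*{median}_{1\le l\le\Lambda}\frac1N\sum_{j,k}\big\langle\hat\mu_{jk}^{(2l-1)},\hat\mu_{jk}^{(2l)}\big\rangle\Big\}+\frac{\Lambda\hat M_2}{r\sqrt N}.$$

The bias bound is

$$\hat\beta_n=\Lambda\Big[n^{-19/36}+\max_{u\in\mathcal G}\Big(\frac{K\hat M_1}{t^3}+\frac{\hat M_2}{t^2}+\hat M_3+\hat M_4^{1/2}\Big)\Big]. \tag{3.2}$$

### 3.3. Partial copula

Let $\hat\Gamma$ be the empirical covariance matrix of $(g_u)_{u\in\mathcal G}$ in the main sample. Let $\hat\kappa_n$ be the $(1-\alpha)$-quantile of the maximum norm of an $\mathcal N(0,\hat\Gamma)$ vector. The confidence band is

$$\hat C_n(u)\pm\big(\hat\kappa_n/\sqrt{n_1}+\hat\beta_n\big),\qquad u\in(0,1)^2. \tag{3.3}$$

### 3.4. Partial Kendall's tau

Divide $(0,1)^2$ into $t^2$ equal squares. Let $\operatorname{osc}(f)$ be the largest oscillation of a function $f$ on one of them, and put

$$\|f\|_t=\|f\|_\infty/t+\operatorname{osc}(f).$$

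Let $\tilde C(u)$ be the average of $g_u$ over the fourth auxiliary sample. Let $C^*$ minimize $\|C-\tilde C\|_t$ over the copulas $C$ whose density is constant on each square of the regular $n\times n$ grid. Define

$$\hat\tau_n=8\int\hat C_n\,dC^*-4\int C^*\,dC^*-1.$$

Let $\hat\sigma_n^2$ be the empirical variance of $8\int g_u(W)\,dC^*(u)$ in the main sample.

Let $\hat\omega$ be $t^{-2}$ plus the largest average of $(g_u-g_v)^2$ in the fourth auxiliary sample, where $u$ and $v$ lie in the same one of the $t^2$ squares. Put

$$\hat\gamma_n=\hat\beta_n+\sqrt{\Lambda\hat\omega/m},\qquad \hat\beta_n^\tau=\Lambda(\hat\gamma_n+t^4\hat\gamma_n^2).$$

With $z_{1-\alpha/2}$ the standard normal quantile, the confidence interval is

$$\hat\tau_n\pm\big(z_{1-\alpha/2}\,\hat\sigma_n/\sqrt{n_1}+\hat\beta_n^\tau\big). \tag{3.4}$$

## 4. Theoretical results

### 4.1. Coverage without smoothness

**Theorem 1.** *There is an absolute constant $c$ such that, for all $n$, $K$, $\alpha\in(0,1)$ and $P\in\mathcal P_K$, each of the following events has probability at least $1-\alpha-cn^{-1/3}$:*

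*(i) the band (3.3) contains $\bar C(u)$ for all $u\in(0,1)^2$;*

*(ii) the interval (3.4) contains $\bar\tau$.*

The choice $K=\lceil\log n\rceil$ therefore gives procedures that are honest over $\mathcal P_{K_0}$ for every fixed $K_0$.

### 4.2. Width at regular laws

The symbols $\tilde O$ and $\tilde O_P$ denote orders up to powers of $\log n$. Under (C), define

$$\psi_u(W)=\mathbb I\{U_1\le u_1,U_2\le u_2\}-\bar C(u)-\sum_{j=1}^2C_X^{(j)}(u)\big(\mathbb I\{U_j\le u_j\}-u_j\big).$$

This is the efficient influence function of $\bar C(u)$ in the unrestricted nonparametric model (Section B.4). We use the word *efficient* in that sense.

**Theorem 2.** *Let $K=O(n^{1/36})$, and let $P$ satisfy (F) and (C). Then $\hat\beta_n=\tilde O_P(n^{-19/36})=o_P(n^{-1/2})$. Moreover, uniformly in $u\in(0,1)^2$,*

$$\sqrt n\,\big(\hat C_n(u)-\bar C(u)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_u(W_i)+o_P(1).$$

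*This process converges weakly to a tight centred Gaussian process $\mathbb G$. The half-width of (3.3), multiplied by $\sqrt n$, converges in probability to the $(1-\alpha)$-quantile of $\|\mathbb G\|_\infty$.*

*If only (F) holds, the half-width is $\tilde O_P(n^{-1/3})$, whatever the conditional copulas are.*

**Theorem 3.** *Let $K=O(n^{1/36})$, and let $P$ satisfy (F) and (C). Then*

$$\sqrt n\,(\hat\tau_n-\bar\tau)=\frac1{\sqrt n}\sum_{i=1}^n\phi(W_i)+o_P(1),\qquad \phi=8\int\psi_u\,d\bar C(u),$$

*and $\phi$ is the efficient influence function of $\bar\tau$. The half-length of (3.4), multiplied by $\sqrt n$, converges in probability to $z_{1-\alpha/2}(P\phi^2)^{1/2}$.*

**Remark 1.** Under the simplifying assumption, $\phi$ reduces to $8\bar C(U_1,U_2)-4U_1-4U_2+2-2\bar\tau$. This is the influence function of the sample Kendall's tau of the unobserved pairs $(U_{1i},U_{2i})$. The interval is then asymptotically as short as the usual one based on those pairs.

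### 4.3. Limits of honest inference

Let $P_0$ be the law under which $X$, $Y_1-X$ and $Y_2$ are independent, $Y_1-X$ is standard logistic, and $X$ and $Y_2$ are uniform. It satisfies (S$_1$), (F) and (C).

**Theorem 4.**

*(i) For every $n$ and every estimator $\tilde\tau_n$, $\ \sup_{P\in\mathcal P_1}\mathsf P(|\tilde\tau_n-\bar\tau|\ge1)\ge1/2$.*

*(ii) Let $I_n$ be intervals for $\bar\tau$ that are honest at level $1-\alpha$ when (S$_1$) is imposed on the first margin only. Then $\liminf_nP_0^n(|I_n|\ge1)\ge1-2\alpha$.*

*(iii) Let $I_n$ be intervals for $\tau^A$ that are honest at level $1-\alpha$ over $\mathcal P_1$. Then $\liminf_nP_0^n(|I_n|\ge1/20)\ge1-2\alpha$.*

Now let $X=(X_1,X_2)$ be uniform on $(0,1)^2$. Let $\mathcal P^{(2)}$ be the set of laws for which both $F_{jx}(y)$ are continuous in $y$ and nonincreasing in each coordinate of $x$. Define $P_0^{(2)}$ as above, with $Y_1-X_1-X_2$ standard logistic.

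**Theorem 5.** *For every $\eta>0$ there is $c>0$ with the following property. If the intervals $I_n$ for $\bar C(\frac12,\frac12)$ are honest at level $1-\alpha$ over $\mathcal P^{(2)}$, then under $P_0^{(2)}$,*

$$\liminf_n\mathsf P\big(|I_n|\ge c\,n^{-7/15}\big)\ge1-2\alpha-\eta.$$

The same order of lower bound follows for honest bands, and for intervals for the partial Blomqvist's beta $4\bar C(\frac12,\frac12)-1$.

## 5. Conclusion and Discussion

With one covariate whose effects are piecewise monotone, smoothness need not be assumed for inference on the partial copula and the partial Kendall's tau. When it holds, the data can show that the bias is negligible. When it fails, the confidence sets keep their level, if necessary by widening.

This changes the comparison between the two versions of Kendall's tau. The average version is quadratic in $C_x$, so rapid oscillations of $C_x$ change it without leaving a trace in the sample. The partial version averages the copulas first. For honest inference under assumptions on the margins alone, it is the partial version that has the advantage.

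The results establish what is possible asymptotically. The bias bound falls below the standard error only by a factor $n^{-1/36}$, up to logarithms, and we have not optimized the construction. We do not claim that it gives short intervals at ordinary sample sizes. For two covariates we have not determined whether $7/15$ is the exact exponent, nor the corresponding rate for $\bar\tau$.

## Appendices: conventions

We take $n$ large, which suffices for Theorem 1 because its constant can be increased. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Since $\Lambda\ge\log^2n$, we may discard polynomially many events of probability $e^{-c\Lambda}$.

The symbol $\lesssim$ hides constants. In Appendix A these constants, those implicit in "w.o.p.", and the threshold for $n$ are absolute. In Appendix B they may depend on $L$ and on the constant in $K=O(n^{1/36})$. Expectations over $W$ are taken with the auxiliary samples held fixed.

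## Appendix A: Proof of Theorem 1

### A.1. The preliminary estimates

The probabilities of the columns and of the cells are spacings between uniform order statistics. Binomial tail bounds give, w.o.p., for all columns and cells,

$$\frac1{2N}\le\mathsf P(X\in A_k)\le\frac2N,\qquad \mathsf P(Y_j\in E)\le\frac\Lambda m. \tag{A.1}$$

By the same bounds, w.o.p. the second and third auxiliary samples contain enough observations in each bin and in each column, respectively. Given their bin or column labels, the retained observations are independent draws from the corresponding conditional laws. By Lemma D.1, w.o.p.

$$\big|\vartheta\big(F_{jB_b}(\hat q_{jb}(v))\big)-\vartheta(v)\big|\le\delta/2 \tag{A.2}$$

for all $j$, $b$ and all the $O(n)$ levels $v$ used in Section 3.1.

### A.2. A deterministic bound for the bias

**Proposition A.1.** *Suppose that (S$_K$), (A.1) and (A.2) hold. Then for every $u\in\mathcal G$,*

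$$|\beta(u)|\lesssim\frac K{t^5}+\frac{KM_1}{t^3}+\frac{M_2}{t^2}+M_3+\sqrt{JM_4}.$$

*Proof.* Write $q_j(x)=q_j(u_j,x)$ and $e_j=\mathbb I\{Y_j\le q_j(X)\}-\mathbb I\{Y_j\le\hat q_j\}$. If $\hat q_j$ is replaced by $q_j(X)$ in the definition of $g_u$, the expectation becomes $\bar C(u)$, whatever the $\hat c_j$ are. Subtraction gives

$$-\beta(u)=\mathsf E\,[e_1\xi_1+e_2\xi_2+e_1e_2]. \tag{A.3}$$

Here $|\xi_j|\le1$. Call $B_b$ *ordinary* if $1<b<t^3$ and both $q_1$ and $q_2$ are monotone on $B_{b-1}\cup B_b\cup B_{b+1}$. A boundary between two monotone pieces affects at most three bins. Hence at most $6K$ bins are not ordinary.

*Bins that are not ordinary.* The integrand in (A.3) is at most $2(|e_1|+|e_2|)$ in absolute value, and

$$\mathsf E(|e_j|\mid X=x)=|F_{jx}(\hat q_j)-u_j|.$$

The difference on the right is nonnegative exactly when $q_j(x)\le\hat q_j$. If the indicator of this event is constant on $A_k$, then

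$$\mathsf E(|e_j|\mid X\in A_k)=|F_{jA_k}(\hat q_j)-u_j|\le M_1.$$

We count the other columns. Fewer than $K$ columns meet two monotone pieces of $q_j$. The pieces have at most $7K$ nonempty intersections with the bins under consideration. On each intersection the indicator is monotone, so it varies on at most one column contained in it. There are thus at most $8K$ other columns. By (A.1), the bins that are not ordinary contribute $\lesssim K/t^5+KM_1/t^3$.

*Localization in ordinary bins.* By (A.2), for $b'=b\pm1$,

$$F_{jB_{b'}}(q_j^-)<u_j<F_{jB_{b'}}(q_j^+).$$

So each neighbouring bin contains a point at which $q_j>q_j^-$ and a point at which $q_j\le q_j^+$. By monotonicity, $q_j(x)\in T_j$ throughout $B_b$. Also $q_j^-\le\hat q_j\le q_j^+$. Hence $e_j=0$ unless $Y_j\in T_j$, and the term $e_1e_2$ contributes at most $2M_3$.

*The linear terms in ordinary bins.* Fix $j$ and an ordinary bin, and drop the index $j$. Number the columns of the bin $1,\dots,t^2$, and write $F_k$ for $F_{A_k}$. For a signed measure $\rho$, let $\|\rho\|_*$ be the supremum of $|\rho(I)|$ over all intervals $I$.

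Suppose that $q$ is nondecreasing on the bin. The other case follows by reversing the order of the columns. Put $y_k=\inf_{A_k}q\in[q^-,q^+]$. On $A_k$,

$$e=\big(\mathbb I\{Y\le y_k\}-\mathbb I\{Y\le\hat q\}\big)+\mathbb I\{y_k<Y\le q(X)\}.$$

Therefore

$$|\mathsf E(e\xi\mid X\in A_k)|\le\|\rho_k\|_*+u-F_k(y_k). \tag{A.4}$$

For $k\ge2$ we have $q\le y_k$ on $A_{k-1}$, so that $F_{k-1}(y_k)\ge u$. It follows that

$$u-F_k(y_k)\le F_{k-1}(y_k)-F_k(y_k)\le F_{k-1}(q^-)-F_k(q^-)+\|\nu_k\|_*.$$

For $k=1$ we use $u-F_1(y_1)\le u-F_1(q^-)$. These bounds telescope. Since $F_{t^2}(q^+)\ge u$,

$$\sum_k\big(u-F_k(y_k)\big)\le u-F_{t^2}(q^-)+\sum_k\|\nu_k\|_*\le M_2+\sum_k\|\nu_k\|_*.$$

Sum (A.4) over the ordinary bins and use (A.1). The linear terms contribute

$$\lesssim\frac{M_2}{t^2}+\frac1N\sum_{j,k}\big(\|\rho_{jk}\|_*+\|\nu_{jk}\|_*\big). \tag{A.5}$$

Every interval is a disjoint union of at most $2J$ members of $\mathcal D_j$ and of parts of at most two cells. On a part of a cell $E$, the measure $\rho_{jk}$ is at most $F_{jA_k}(E\cap T_j)\le|\mu_{jk}|$ in absolute value. Likewise $\nu_{jk}$ is at most $|\mu_{j,k-1}|+|\mu_{jk}|$ there, where $\mu_{j0}=0$. The Cauchy–Schwarz inequality gives

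$$\|\rho_{jk}\|_*+\|\nu_{jk}\|_*\lesssim\sqrt J\,|\mu_{jk}|+|\mu_{j,k-1}|.$$

A second application bounds the last term of (A.5) by a multiple of $\sqrt{JM_4}$. $\square$

### A.3. Estimating the bound

**Lemma A.2.** *W.o.p., for all $u\in\mathcal G$, we have $M_l\lesssim\hat M_l$ for $l=1,\dots,4$, and*

$$\hat M_1\lesssim M_1+r^{-1/2},\qquad \hat M_2\lesssim M_2+r^{-1},\qquad \hat M_3\lesssim M_3+(Nr)^{-1},$$

$$\hat M_4\lesssim M_4+\frac{\Lambda(M_2+r^{-1})}{r\sqrt N}.$$

*Proof.* Each column supplies $2\Lambda r$ observations. The claims for $l=1$ follow from Hoeffding's inequality, and those for $l=2,3$ from the multiplicative Chernoff bounds.

For $l=4$, stack the $\mu_{jk}$ into one vector $\mu$. Its estimator from one group is unbiased. Let $\Sigma$ be the covariance matrix of this estimator.

An observation in $A_k$ contributes to the coordinates with index $j$ only if $Y_j\in T_j$. Before averaging, it then contributes a vector of squared norm at most $2J+1$ to $\hat\mu_{jk}$, and at most $J$ to $\hat\mu_{j,k+1}$. Hence

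$$\sum_j\mathsf E|\hat\mu_{jk}-\mu_{jk}|^2\le V,\qquad\text{where } V=8JM_2/r.$$

The blocks with even $k$ are independent, and so are those with odd $k$. Thus $\|\Sigma\|_{\rm op}\le2V$ and $\operatorname{tr}\Sigma\le NV$.

Each of the $\Lambda$ independent terms in the median has mean $M_4$ and variance

$$\frac{2\mu^\top\Sigma\mu+\operatorname{tr}\Sigma^2}{N^2}\le\frac{4VM_4+2V^2}{N}.$$

By Chebyshev's inequality, with probability at least $3/4$ it differs from $M_4$ by at most

$$4\sqrt{VM_4/N}+3V/\sqrt N\le M_4/2+11V/\sqrt N.$$

The median satisfies the same bound with probability at least $1-e^{-\Lambda/8}$. Both claims for $l=4$ follow, because $J\le\Lambda$ and $M_2\lesssim\hat M_2$. $\square$

We have $\hat M_1\ge r^{-1/2}\ge t^{-2}$ and $\sqrt J=o(\Lambda)$. Moving $u$ to a nearest grid point changes $\bar C(u)$ by at most $2/n$. Proposition A.1 and Lemma A.2 therefore give

$$\|\beta\|_\infty\le\hat\beta_n/2\qquad\text{w.o.p., uniformly over }K\text{ and }P\in\mathcal P_K. \tag{A.6}$$

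### A.4. Coverage of the band

Condition on the auxiliary samples, and put $S=\sqrt{n_1}\max_{u\in\mathcal G}|\hat C_n(u)-Pg_u|$. Since $|g_u|\le3$, w.o.p. every entry of $\hat\Gamma$ is within $\sqrt{\Lambda/n}$ of the true covariance.

Apply Lemma D.2 with $\Delta=\sqrt{\Lambda/n}$ and $\epsilon=n^{-1/36}$. Its error term is $\eta=\tilde O(n^{-5/12})\lesssim n^{-1/3}$. We may assume that $\eta<1-\alpha$. Let $y_0$ be the $(1-\alpha-\eta)$-quantile of $S$. On the event just described, the lemma gives $\hat\kappa_n+\epsilon\ge y_0$. Hence

$$\mathsf P(S\le\hat\kappa_n+\epsilon)\ge1-\alpha-O(n^{-1/3}).$$

By (3.2), $\epsilon/\sqrt{n_1}\le\hat\beta_n/2$. Together with (A.6), this proves (i).

### A.5. Coverage of the interval

Let $\omega$ be $t^{-2}$ plus the largest value of $P(g_u-g_v)^2$ for $u,v$ in the same square. There are at most $n^4$ distinct differences $g_u-g_v$. Bernstein's inequality gives, w.o.p.,

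$$\omega\lesssim\hat\omega\lesssim\omega,\qquad \big\|\tilde C-\bar C-\beta\big\|_t\lesssim\sqrt{\Lambda\omega/m}.$$

One of the copulas in the definition of $C^*$ agrees with $\bar C$ on the grid, and so is within $2/n$ of it. Therefore, whenever $\|\beta\|_\infty\le\hat\beta_n$,

$$\|C^*-\bar C\|_t\le2\|\tilde C-\bar C\|_t+6/n\lesssim\hat\gamma_n. \tag{A.7}$$

Put $f=\bar C-C^*$. The integral $\int C\,dC'$ is symmetric in the copulas $C$ and $C'$ (Nelsen, 2006, Section 5.1). Hence

$$\hat\tau_n-\bar\tau=8\int(\hat C_n-\bar C)\,dC^*-4\int f\,df.$$

The signed measure $df$ has total variation at most 2. The mass it gives to each of the $t^2$ squares is at most $4\|f\|_\infty$ in absolute value. Replacing the integrand by a constant on each square gives

$$\Big|\int f\,df\Big|\le2\operatorname{osc}(f)+4t^2\|f\|_\infty^2\le2\|f\|_t+4t^4\|f\|_t^2.$$

Put $h=8\int g_u\,dC^*(u)$, and let $\bar h$ be its average over the main sample. By (A.6) and (A.7), w.o.p.

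$$|\hat\tau_n-\bar\tau-(\bar h-Ph)|\le\hat\beta_n^\tau/2. \tag{A.8}$$

The function $h$ is bounded by 24 and does not depend on the main sample. The argument of Section A.4, now in dimension one, proves (ii). $\square$

## Appendix B: Proofs of Theorems 2 and 3

We work on the event that (A.1) and (A.2) hold. All bounds are uniform in $u\in\mathcal G$, in $x$, and over bins and columns.

Put $d(u,v)=\max_j|\vartheta(u_j)-\vartheta(v_j)|$. On the arcsine scale, $dv=s(v)\,d\vartheta$ and $s=\frac12\sin\vartheta$.

### B.1. Consequences of (F)

For any two distribution functions, $|\vartheta(F(y))-\vartheta(G(y))|\le\pi H(F,G)$. Indeed, if the left side equals $z$, then

$$H^2(F,G)\ge2-2\cos(z/2)\ge z^2/\pi^2.$$

Let $x\in B_b$ and $|b'-b|\le1$. By (F) and convexity of $H^2$, we have $H(F_{jx},F_{jB_{b'}})\lesssim t^{-3}=o(\delta)$. With (A.2), this gives in every bin

$$q_j(u_j,x)\in T_j,\qquad |\vartheta(F_{jx}(y))-\vartheta(u_j)|\le2\delta\quad\text{for } y\in[q_j^-,q_j^+]. \tag{B.1}$$

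Consequently

$$F_{jx}(T_j)\lesssim\delta\,(s(u_j)+\delta),\qquad M_1+M_2\lesssim\delta. \tag{B.2}$$

For any signed measure $\rho$,

$$\sum_{D\in\mathcal D_j}\rho(D)^2\le J\,|\rho|(\mathbb R)^2. \tag{B.3}$$

Thus $M_4\lesssim JM_2^2$. Also $M_3\le M_2$, and $\hat\kappa_n=O(\sqrt{\log n})$. Lemma A.2 now proves the last assertion of Theorem 2.

Two parts of $\mu_{jk}$ have sharper bounds under (F). First,

$$|\nu_{jk}|(\mathbb R)\le2H(F_{jA_{k-1}},F_{jA_k})\lesssim N^{-1}\lesssim n^{-5/9}. \tag{B.4}$$

Second, choose an interval $A$ of length $\epsilon=n^{-4/15}$ with $A_k\subset A\subset(0,1)$. Then $H(F_{jA_k},F_{jA})\le L\epsilon$. This implies $F_{jA}(T_j)\lesssim\delta+\epsilon^2$. It also implies

$$F_{jA_k}(E\cap T_j)\le2F_{jA}(E\cap T_j)+2\lambda_E,$$

with numbers $\lambda_E\ge0$ whose sum is at most $L^2\epsilon^2$. By (A.1), $F_{jA}(E)\le\Lambda/(m\epsilon)$. Therefore

$$\sum_EF_{jA_k}(E\cap T_j)^2\lesssim\frac{\Lambda(\delta+\epsilon^2)}{m\epsilon}+\epsilon^4=\tilde O(n^{-16/15}). \tag{B.5}$$

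### B.2. Consequences of (C)

On the arcsine scale, the two partial derivatives of $s(u_1)C_x^{(1)}(u)$ are bounded by $L+\frac12$ and $L$. Also $0\le C_x^{(1)}\le1$. With the second part of (C), this gives

$$(s(u_1)+\epsilon)\,|C_x^{(1)}(v)-C_{x'}^{(1)}(u)|\lesssim\epsilon\qquad\text{if } d(u,v)\le\epsilon,\ |x-x'|\le\epsilon. \tag{B.6}$$

The same holds for the second partial derivative $C_x^{(2)}$.

Inequality (B.6) extends to $v_2\in\{0,1\}$. Indeed, by the bound on the mixed derivative, $C_x^{(1)}(\cdot,v_2)$ converges locally uniformly as $v_2$ tends to either endpoint. The limit must be the derivative of $C_x(\cdot,0)$ or $C_x(\cdot,1)$.

Now consider $\hat c_1$. Since $\delta=o(w)$, (A.2) shows that the window (3.1) has $F_{1B_b}$-probability at least a constant times $w(s(u_1)+w)$. As $aw^2$ grows polynomially, w.o.p. the window contains at least a constant times $aw(s(u_1)+w)$ observations.

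Given their number, $\hat c_1$ is a binomial proportion. Its mean is an average of values $C_{x'}^{(1)}(v')$ with $x'\in B_b$ and $d(u,v')\le2w$. Hoeffding's inequality and (B.6) give, w.o.p.,

$$(s(u_j)+w)\,|\hat c_j-C_x^{(j)}(v)|\lesssim w+\sqrt{\frac\Lambda{aw}}=\tilde O(n^{-2/9}) \tag{B.7}$$

for $x\in B_b$ and $d(u,v)\le2w$.

We have $\mathsf E(\xi_1\mid X,Y_1)=C_X^{(1)}(U_1,F_{2X}(\hat q_2))-\hat c_1$, and similarly for $\xi_2$. By (B.1), (B.2) and (B.7),

$$\mathsf E\big[\,|\mathsf E(\xi_j\mid X,Y_j)|\,\mathbb I\{Y_j\in T_j\}\ \big|\ X=x\big]=\tilde O(n^{-5/9}). \tag{B.8}$$

The density of $C_x$ on the arcsine scale is at most $L$. So (B.1) gives

$$\mathsf P(Y_1\in T_1,Y_2\in T_2\mid X=x)\lesssim\delta^2. \tag{B.9}$$

Thus $M_3=\tilde O(n^{-2/3})$ and $|\rho_{jk}|(\mathbb R)=\tilde O(n^{-5/9})$. With (B.3)–(B.5) we obtain $M_4=\tilde O(n^{-16/15})$. Since $\delta/(r\sqrt N)=\tilde O(n^{-19/18})$, Lemma A.2 gives

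$$\hat M_1=\tilde O(n^{-2/9}),\quad \hat M_2=\tilde O(n^{-1/3}),\quad \hat M_3=\tilde O(n^{-2/3}),\quad \hat M_4=\tilde O(n^{-19/18}).$$

Hence, w.o.p.,

$$\hat\beta_n=\tilde O(n^{-19/36}+Kn^{-5/9})=\tilde O(n^{-19/36}).$$

Finally, (A.3), (B.1), (B.8) and (B.9) give $\|\beta\|_\infty=\tilde O(n^{-5/9})$. So (A.6)–(A.8) hold under (F) and (C) even without (S$_K$).

### B.3. The expansions

Almost surely,

$$g_u-\bar C(u)-\psi_u=-(e_1\xi_1+e_2\xi_2+e_1e_2)-\sum_j\big(\hat c_j-C_X^{(j)}(u)\big)\big(\mathbb I\{U_j\le u_j\}-u_j\big).$$

By (B.2) and (B.7),

$$P\big(g_u-\bar C(u)-\psi_u\big)^2=\tilde O(n^{-1/3}). \tag{B.10}$$

Apply Bernstein's inequality and the bound for $\beta$. They show that $\hat C_n(u)-\bar C(u)$ differs from the main-sample average of $\psi_u$ by $o_P(n^{-1/2})$, uniformly on $\mathcal G$.

Next, for all $u\in(0,1)^2$ and $\epsilon\le1$,

$$P\sup_{v:\,d(u,v)\le\epsilon}(\psi_v-\psi_u)^2\lesssim\epsilon. \tag{B.11}$$

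Indeed, the indicators can change only on an event of probability $\lesssim\epsilon$. By (B.6), the change in $C_X^{(j)}$ is $\lesssim\epsilon/s(u_j)$, and it multiplies a variable of $L_2$-norm $s(u_j)$. The remaining changes are $\lesssim\epsilon$.

By (B.11), the class $\{\psi_u\}$ has polynomial bracketing numbers, so it is Donsker (van der Vaart, 2000, Theorem 19.5). The limit $\mathbb G$ has uniformly continuous paths. Asymptotic equicontinuity extends the expansion from $\mathcal G$ to $(0,1)^2$. Since $m=o(n)$, the main sample may be replaced by the full sample.

By (B.10), the entries of $\hat\Gamma$ are uniformly within $\tilde O_P(n^{-1/6})$ of the covariances of the $\psi_u$. Lemma D.2 and continuity of $\mathbb G$ show that the law defining $\hat\kappa_n$ converges weakly, in probability, to that of $\|\mathbb G\|_\infty$. The supremum norm of a tight centred Gaussian process is either zero or has a continuous, strictly increasing distribution function on $[0,\infty)$ (Gaenssler, Molnár and Rost, 2007). In both cases the quantiles converge. This proves Theorem 2.

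Two points in the same square of side $1/t$ have $d(u,v)\lesssim t^{-1/2}$. So (B.10) and (B.11) give $\omega\lesssim n^{-1/18}$. It follows that $\hat\gamma_n$ and $\hat\beta_n^\tau$ are both $\tilde O_P(n^{-19/36})$. By (A.7), $\|C^*-\bar C\|_\infty=o_P(1)$. Now

$$h-Ph-\phi=8\int(g_u-Pg_u-\psi_u)\,dC^*(u)+8\int\psi_u\,d(C^*-\bar C)(u).$$

The $L_2(P)$-norm of the first term is $o_P(1)$, by (B.10) and (B.11). The same holds for the second term, because $u\mapsto\psi_u$ is uniformly continuous in $L_2(P)$ and can be approximated by step functions on a fixed grid. Chebyshev's inequality and (A.8) give the expansion in Theorem 3, and also $\hat\sigma_n^2\to P\phi^2$ in probability.

### B.4. Efficiency

Let $S$ be bounded with $PS=0$, and put $dP_\epsilon=(1+\epsilon S)\,dP$ and $S_0=S-\mathsf E(S\mid X)$. We keep the variables $U_j$ defined under $P$. Given $X=x$, the density of $P_\epsilon$ relative to $P$ is $1+\epsilon S_0+O(\epsilon^2)$. The conditional $u_j$-quantile of $U_j$ becomes

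$$u_{j,\epsilon}=u_j-\epsilon\,\mathsf E\big[\mathbb I\{U_j\le u_j\}S_0\mid X=x\big]+O(\epsilon^2).$$

The conditional copula at $u$ becomes

$$C_x(u_{1,\epsilon},u_{2,\epsilon})+\epsilon\,\mathsf E\big[\mathbb I\{U_1\le u_1,U_2\le u_2\}S_0\mid X=x\big]+O(\epsilon^2).$$

Integrate against the new density $1+\epsilon\,\mathsf E(S\mid X=x)$ of $X$. Since $d(u,u_\epsilon)=O(|\epsilon|)$, inequality (B.6) gives, uniformly in $u$,

$$\bar C_\epsilon(u)=\bar C(u)+\epsilon P(\psi_uS)+O(\epsilon^2).$$

The derivative is uniformly continuous in $u$. So the identity $\bar\tau_\epsilon-\bar\tau=4\int(\bar C_\epsilon-\bar C)\,d(\bar C_\epsilon+\bar C)$ shows that $\bar\tau_\epsilon$ has derivative $P(\phi S)$ at zero. The bounded scores are dense among the centred square-integrable functions. Hence $\psi_u$ and $\phi$ are the efficient influence functions (van der Vaart, 2000, Section 25.3). $\square$

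## Appendix C: Proofs of the lower bounds

### C.1. Proof of Theorem 4

Divide $(0,1)$ into $M$ equal intervals, and attach i.i.d. labels $\zeta_k$ to them. Let the law of $(Y_1,Y_2)$ on interval $k$ depend on $\zeta_k$. Except on an event of probability at most $n^2/M$, the observations fall in different intervals. The law of the sample, averaged over the labels, is therefore within $n^2/M$ in total variation of the law in which every observation receives a new label. In each part we fix $n$ and let $M\to\infty$.

(i) Let $\zeta_k$ be uniform on $(0,1)^2$. On interval $k$ put $Y_j=2k+\zeta_{kj}+\epsilon U_j$, where $0<\epsilon\le1$ and $U_1$ is uniform. These laws belong to $\mathcal P_1$. The choices $U_2=U_1$ and $U_2=1-U_1$ give $\bar\tau=1$ and $\bar\tau=-1$. The two averaged sample laws are within $2n^2/M+4n\epsilon$ of each other. Letting $\epsilon\to0$ proves the claim.

(ii) Keep the law of $(X,Y_1)$ from $P_0$. Put $Y_2=\zeta_k+\epsilon U_1$, with uniform labels. Then $\bar\tau=1$, while the averaged sample law tends to $P_0^n$ as $M\to\infty$ and $\epsilon\to0$. Under $P_0^n$, an honest interval must therefore contain each of the points 0 and 1 with probability at least $1-\alpha-o(1)$.

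(iii) Keep the margins of $P_0$. With random signs as labels, use the conditional copula density $1+\zeta_k\cos2\pi(u_1-u_2)$. The copula is $u_1u_2+\zeta_kD(u)$, where

$$4\pi^2D(u)=1-\cos2\pi u_1-\cos2\pi u_2+\cos2\pi(u_1-u_2).$$

Its Kendall's tau is $2\zeta_k/\pi^2+1/(2\pi^2)$. So $\tau^A$ tends in probability to $1/(2\pi^2)>1/20$ as $M\to\infty$. With a new label for each observation the sample law is exactly $P_0^n$, and under $P_0$ we have $\tau^A=0$. Conclude as in (ii). $\square$

### C.2. Proof of Theorem 5

We hide a thin layer of dependence along a randomly displaced conditional median, and apply the second-moment method (see Ingster and Suslina, 2003). Let $G$ be the logistic distribution function, and put $V=G(Y_1-X_1-X_2)$. Under $P_0^{(2)}$, the vector $(X,V,Y_2)$ is uniform on $(0,1)^4$.

*The alternatives.* Let $c_0$ be a small absolute constant, and fix $\epsilon\in(0,1)$. Put

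$$\ell=1/\lceil n^{1/3}/\epsilon\rceil,\qquad h=\epsilon n^{-7/15},\qquad p=c_0\ell.$$

Divide the covariate space into squares of side $\ell$. The *core* of a square is the concentric square of side $\ell/2$. On a square with centre $x_0$ put

$$\theta(x)=\chi\big((x-x_0)/\ell\big)\,\big(b+\zeta^\top(x-x_0)\big).$$

Here $\chi$ is a fixed smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^2$ and equal to one on $[-\frac14,\frac14]^2$. The variable $b$ is uniform on $[-p/2,p/2]$. The two coordinates of $\zeta$ have the symmetric triangular density on $[-c_0,c_0]$. All these variables are independent, within and between squares. Thus $|\theta|\lesssim\ell$, $|\theta|\le p$ on the cores, and $|\nabla\theta|$ is at most an absolute multiple of $c_0$.

Define

$$\Psi(y)=\big(h-\operatorname{dist}(y,p\mathbb Z)\big)_+,\qquad \varphi(v)=\min\{1,4v,4(1-v)\}.$$

Give $(X,V,Y_2)$ the density $1+f_1+f_2$, where $f_1=\theta(x)\varphi'(v)$ and

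$$f_2=\tfrac12\,\mathbb I\{x\in\text{a core},\ |v-\tfrac12|\le p\}\ \Psi'\big(v+\theta(x)-\tfrac12\big)\operatorname{sign}(\tfrac12-y_2).$$

This density is positive for large $n$. The function $f_2$ integrates to zero in each of $v$ and $y_2$. So $Y_2$ is uniform given $X$, and

$$F_{1x}(y)=v+\theta(x)\varphi(v),\qquad v=G(y-x_1-x_2).$$

Its derivative in $x_i$ is $-v(1-v)(1+\theta\varphi'(v))+\varphi(v)\,\partial_i\theta$. Since $\varphi(v)\le8v(1-v)$, this is nonpositive when $c_0$ is small. All the alternatives therefore belong to $\mathcal P^{(2)}$.

*Separation.* The conditional median of $V$ is $\frac12-\theta(x)$. Integrating $f_2$ up to this point gives

$$\bar C(\tfrac12,\tfrac12)=\frac14+\frac14\int_{\text{cores}}\big(h-\Psi(\theta(x))\big)\,dx.$$

The cores have total area $1/4$. On them, $\mathsf E\,\Psi(\theta(x))=h^2/p=o(h)$. So $\bar C(\frac12,\frac12)\ge\frac14+h/20$ with prior probability tending to one.

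*The second moment.* Both $f_1$ and $f_2$ have prior mean zero at every point. For $f_2$ this holds because $b$ is uniform over one period of $\Psi$.

Take two independent draws from the prior. Let $Z$ be the inner product of the two perturbations, restricted to one covariate square. Then $\mathsf EZ=0$. The cross terms between $f_1$ and $f_2$ vanish, so $Z=Z_1+Z_2$, with $|Z_1|\lesssim\ell^4$ and $|Z_2|\lesssim\ell^2h$. In particular $n|Z|\le1$ for large $n$.

Let $\bar P$ be the law of the sample averaged over the prior. Independence between squares gives

$$1+\chi^2\big(\bar P,(P_0^{(2)})^n\big)\le\big(\mathsf Ee^{nZ}\big)^{1/\ell^2}\le\exp\big(n^2\ell^{-2}\,\mathsf EZ^2\big). \tag{C.1}$$

The quantity $\mathsf EZ_2^2$ is the squared $L_2$-norm of the covariance kernel of $f_2$ on one square. Up to a factor $\pm\frac14$, and on the domain where the indicator in $f_2$ equals one, this kernel is

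$$\Gamma=\mathsf E\,R\big(v-v'+\zeta^\top(x-x')\big),\qquad R(y)=\frac1p\int_0^p\Psi'(z)\Psi'(z+y)\,dz.$$

We have $|R|\lesssim h/\ell$. The function $R$ vanishes outside the intervals of radius $2h$ around the points of $p\mathbb Z$, and it integrates to zero over each of them.

Put $z=\|x-x'\|_\infty\le\ell/2$. The variable $\zeta^\top(x-x')$ is bounded by $2c_0z\le p$, and its density has Lipschitz constant $\lesssim z^{-2}$. Hence

$$|\Gamma|\lesssim\frac h\ell\min\Big(1,\frac{h^2}{z^2}\Big).$$

Moreover, $\Gamma=0$ unless $v-v'$ is within $2h+2c_0z$ of $p\mathbb Z$. Integration yields

$$\mathsf EZ_2^2\lesssim\ell^3\,\frac{h^2}{\ell^2}\int_0^\infty\min\Big(1,\frac{h^4}{z^4}\Big)(h+z)\,z\,dz\lesssim\ell h^5.$$

The exponent in (C.1) is therefore $\lesssim n^2\ell^6+n^2h^5/\ell\lesssim\epsilon^4$.

Choose $\epsilon$ so small that the total variation distance is at most $\eta$. Under $P_0^{(2)}$, the interval $I_n$ contains $\frac14$ with probability at least $1-\alpha-o(1)$. It contains a point not less than $\frac14+h/20$ with probability at least $1-\alpha-\eta-o(1)$. The theorem follows with $c=\epsilon/20$. $\square$

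## Appendix D: Auxiliary results

**Lemma D.1.** *Let $\hat q$ be the empirical quantile function of $a$ independent observations from a continuous distribution function $F$. For $v\in(0,1)$ and $\epsilon>0$,*

$$\mathsf P\big(|\vartheta(F(\hat q(v)))-\vartheta(v)|>\epsilon\big)\le2e^{-a\epsilon^2/4}.$$

*Proof.* We may take $F$ uniform. Let $p\in(0,1)$ satisfy $|\vartheta(p)-\vartheta(v)|=\epsilon$. If $\hat q(v)$ lies beyond $p$, then the empirical distribution function at $p$ lies at or beyond $v$. By Chernoff's bound this has probability at most $\exp\{-a\,\mathrm{KL}(v\|p)\}$, where KL is the divergence between Bernoulli laws. Jensen's inequality gives

$$\mathrm{KL}(v\|p)\ge-2\log\Big(\sqrt{vp}+\sqrt{(1-v)(1-p)}\Big)=-2\log\cos(\epsilon/2)\ge\epsilon^2/4.\qquad\square$$

The next lemma is a form of the smooth-maximum argument of Chernozhukov, Chetverikov and Kato (2013). Allowing a shift $\epsilon$ makes a lower bound on the variances unnecessary.

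**Lemma D.2.** *Let $V_1,\dots,V_n$ be i.i.d. in $[-24,24]^p$ with covariance matrix $\Sigma$, and put $S=\|n^{-1/2}\sum_i(V_i-\mathsf EV_i)\|_\infty$. Let $\Gamma$ be a covariance matrix whose entries differ from those of $\Sigma$ by at most $\Delta$. Write $S_\Gamma$ for the maximum norm of an $\mathcal N(0,\Gamma)$ vector, and define $S_\Sigma$ likewise. If $S'$ and $S''$ are any two of $S,S_\Sigma,S_\Gamma$, then for all $y$ and all $\epsilon\in(0,1)$,*

$$\mathsf P(S'\le y)\le\mathsf P(S''\le y+\epsilon)+\eta,\qquad \eta=c\,\epsilon^{-3}\log^4(2p)\,(n^{-1/2}+\Delta),$$

*where $c$ is an absolute constant.*

*Proof.* Put $\lambda=2\log(2p)/\epsilon$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,\frac12]$ and to zero on $[1,\infty)$. Define

$$f(z)=\chi\Big(\epsilon^{-1}\Big[\lambda^{-1}\log\sum_{l=1}^p\big(e^{\lambda z_l}+e^{-\lambda z_l}\big)-y\Big]\Big).$$

Then $\mathbb I\{\|z\|_\infty\le y\}\le f(z)\le\mathbb I\{\|z\|_\infty\le y+\epsilon\}$. For $k=2,3$, the absolute values of the $k$th-order partial derivatives of $f$ sum to $\lesssim\lambda^{k-1}/\epsilon$.

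Replace the centred summands one at a time by $\mathcal N(0,\Sigma)$ vectors. A third-order Taylor expansion shows that the expectation of $f$ changes by $\lesssim n^{-1/2}\lambda^2\epsilon^{-1}\log^{3/2}(2p)$. Along the linear path of Gaussian covariances from $\Sigma$ to $\Gamma$, the derivative of the expectation is

$$\tfrac12\sum_{l,l'}(\Gamma-\Sigma)_{ll'}\,\mathsf E\,\partial_l\partial_{l'}f,$$

which is $\lesssim\Delta\lambda/\epsilon$ in absolute value. The claim follows. $\square$
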